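# The Price of Learned Modulation: Regret Lower Bounds for Alpha-Stable Spectral Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral kernels for Bayesian optimization learn their modulation frequencies from data, while their regret bounds treat those frequencies as known. We show that for mixtures these bounds do not extend to learned frequencies. We study worst-case cumulative regret on $[0,1]$, with Gaussian noise, over the unit RKHS ball of a mixture of $\alpha$-stable components in which only the frequencies are unknown. If the frequencies are at most the horizon $T$, one unknown frequency costs at most a polylogarithmic factor. Seven force every algorithm to lose a factor $\exp(c(\log\log T)^2/\log\log\log T)$, which exceeds every power of $\log T$. For Gaussian components, four suffice. With a large enough multiple of $\log T$ components and a slightly superpolynomial frequency range, the minimax exponent itself changes. It rises from $\frac{2+\alpha}{2+2\alpha}$ to exactly $\frac{2+2\alpha}{2+3\alpha}$ for $\alpha<2$, and from $\frac12$ to exactly $\frac23$ for $\alpha=2$. The main construction hides a matching vector family among the near-maximizers of a sum of five sinusoids.

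## 1 Introduction

Bayesian optimization (BO) chooses evaluations of an unknown function with the help of a kernel. Spectral mixture kernels let the data decide which frequencies that kernel favors (Wilson & Adams, 2013). The ALAS kernel of Huang & Hua (2026) multiplies the envelope $e^{-|\tau|^\alpha}$ by a cosine of learned frequency. For fixed hyperparameters in one dimension, their Theorem 4.2 gives regret $\tilde O(T^{1-\theta})$, where

$$
\theta=\frac{\alpha}{2+2\alpha}\quad(0<\alpha<2),\qquad \theta=\frac12\quad(\alpha=2).
$$

They also show that mixtures have the same eigenvalue decay as their roughest component, and they propose mixtures as future work.

Their algorithm, however, refits the frequency at every round. One might expect this to cost only logarithmic factors, even for mixtures. The information gain is bounded uniformly in the frequencies. Each frequency takes only $O(\log T)$ bits to describe. Moreover, a sum of a few sinusoids cannot form a narrow peak on an interval, so the usual hard instances seem unavailable.

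**This work.** We show that this expectation is correct for one frequency and false for a fixed larger number. A learner with low regret must spend most of its time near the maximizers of the objective. Five sinusoids can confine it to a thin arithmetic set, and on that set two further sinusoids can form any one of superpolylogarithmically many narrow peaks.

All results concern worst-case regret over RKHS balls on $[0,1]$. The learner knows $\alpha$, the lengthscale, the weights, the norm bound and the noise level. Our contributions are as follows.

**A fixed number of frequencies.** For every $r\ge2$, a mixture with $2^{r-1}+5$ unknown frequencies in $[0,T]$ forces regret at least

$$
T^{1-\theta}\exp\!\Big(c\,\frac{(\log\log T)^r}{(\log\log\log T)^{r-1}}\Big)
$$

for large $T$. When $\alpha=2$, already $2^{r-1}+2$ frequencies do so. In particular, no algorithm has regret $\tilde O(\sqrt T)$ for four-component Gaussian spectral mixtures with frequencies in this range.

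**A growing number of frequencies.** For frequencies up to $T^{9\log\log T}$, the price of $J$ components grows at least exponentially in $J$, up to polynomial factors, until the regret reaches $T^{1/(1+\theta)}$. This happens at $J=O(\log T)$, and a matching upper bound shows that the exponent is exact.

**A single frequency.** For one ALAS component with unknown frequency in $[0,T]$, the known-kernel rate is attainable up to logarithms.

## 2 Related Work

**Known kernels.** Regret bounds in terms of the information gain $\gamma_T$ begin with Srinivas et al. (2010). Over RKHS balls, $\tilde O(\sqrt{T\gamma_T})$ is attainable (Valko et al., 2013; Camilleri et al., 2021). Scarlett et al. (2017) prove lower bounds with hidden bumps, a device we also use. The strongest general result we know is the $\Omega(\sqrt{T\gamma_T/\log T})$ bound of Ma & Scarlett (2026). With the estimates of Janz et al. (2026), they also obtain the exact order $T^{1-\theta}$ for the unmodulated envelope when $\alpha<2$. Our lower bounds exceed $\sqrt{T\gamma_T}$, for every kernel in the class, by more than any power of $\log T$.

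**Learned kernels.** Zhao et al. (2025) use Gaussian and Cauchy spectral mixtures in BO and analyze them through information gain. Berkenkamp et al. (2019) handle unknown lengthscales. Liu & Singh (2023) prove that adapting to unknown smoothness has a polynomial price. Their candidate kernels have different minimax exponents, whereas ours all obey the same known-kernel bound.

**Sparse bandits.** Hao et al. (2020) prove a $T^{2/3}$ lower bound for sparse linear bandits by making informative actions expensive. We use the same trade-off. Our isolated peaks are also related to the star number (Hanneke & Yang, 2015; Foster et al., 2021). Sparse-bandit lower bounds are free to design the features and the action set. Here the features are sinusoids and the whole interval is available, so the objective must create the hard action set with its own few frequencies.

**Matching vectors and quadratic congruences.** We use the polynomials of Barrington et al. (1994) and the resulting matching vector families of Grolmusz (2000). Isolating one member of such a family with a sparse polynomial is the decoding idea behind the codes of Yekhanin (2008) and Efremenko (2012). Encoding a subset-sum condition by the small roots of a quadratic congruence is due to Manders & Adleman (1978). We prove the versions that we need. Our contribution is to realize these objects with boundedly many sinusoids and to derive regret bounds from them.

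## 3 Preliminaries

At round $t\le T$, a possibly randomized policy selects $x_t\in[0,1]$ and observes $f(x_t)+\varepsilon_t$, with independent $\varepsilon_t\sim N(0,1)$. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The horizon is known. Unless stated otherwise, $c,C>0$ depend only on $\alpha$ and may change between lines. We write $e(x)=e^{2\pi ix}$, and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$.

### 3.1 Alpha-Stable Spectral Mixtures

Fix $\alpha\in(0,2]$ and let $\kappa(\tau)=e^{-|\tau|^\alpha}$. For $\boldsymbol\omega\in[0,\Omega]^J$, define

$$
k_{\boldsymbol\omega}(\tau)=\frac1J\sum_{j=1}^J\kappa(\tau)\cos(2\pi\omega_j\tau).
$$

The case $J=1$ is the one-dimensional ALAS component. The case $\alpha=2$ is a Gaussian spectral mixture.

Let $\mathcal H$ be the complexified RKHS of $\kappa$ on $[0,1]$. Expand $\cos(2\pi\omega_j(x-x'))$ into two products and apply the sum rule for kernels (Aronszajn, 1950). This shows that the unit RKHS ball of $k_{\boldsymbol\omega}$ is

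$$
\mathcal B_{\boldsymbol\omega}=\Big\{\sum_{j=1}^J\operatorname{Re}\big(g_j(x)e(\omega_jx)\big):\ J\sum_j\|g_j\|_{\mathcal H}^2\le1\Big\}.\tag{1}
$$

We call the $g_j$ *envelopes*. The constraint in (1) implies $\sum_j\|g_j\|_{\mathcal H}\le1$, and hence $|f|\le1$. It is implied by $\sum_j\|g_j\|_{\mathcal H}\le J^{-1/2}$.

### 3.2 Minimax Regret and Information Gain

The minimax regret with unknown frequencies is

$$
R_T^*(J,\Omega)=\inf_{\text{policy}}\ \sup_{\boldsymbol\omega\in[0,\Omega]^J}\ \sup_{f\in\mathcal B_{\boldsymbol\omega}}\mathbb E R_T .
$$

Every Gram matrix of $k_{\boldsymbol\omega}$ is a sum of $2J$ matrices, each obtained from the Gram matrix of $\kappa$ by multiplying on both sides by a diagonal contraction. Subadditivity of $\log\det(I+\cdot)$ gives

$$
\gamma_T(k_{\boldsymbol\omega})\le2J\gamma_T(\kappa)=\tilde O(JT^{1-2\theta})
$$

for all $\boldsymbol\omega$. The rate for $\kappa$ is listed in Table 1 of Ma & Scarlett (2026). Information gain therefore predicts regret $\tilde O(\sqrt J\,T^{1-\theta})$.

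## 4 Method

We reduce regret lower bounds to a question about trigonometric polynomials, and then give two constructions. All proofs are in Appendix A.

### 4.1 Screens

A real trigonometric polynomial of period one has the form $p(x)=\sum_{n\ge0}\operatorname{Re}(c_ne(nx))$ with $c_0$ real. Its *frequencies* are the $n$ with $c_n\ne0$, possibly including zero. The norm $|p|_1=\sum_n|c_n|$ is submultiplicative and dominates the supremum norm.

**Definition 4.1 (Screen).** A *screen of size $K$* consists of real trigonometric polynomials $P\ge0$ and $h_1,\dots,h_K$, and points $a_1,\dots,a_K$, such that

$$
\sum_{i=1}^Kh_i(x)^2\le2+P(x)\ \text{ for all }x,\qquad h_i(a_i)\ge\tfrac34,\qquad P(a_i)\le\tfrac1{10}.
$$

The hard objectives resemble $\epsilon(h_i-P)$. A query can be informative about many indices $i$ at once only where the penalty $P$ is large.

**Proposition 4.2 (From screens to regret).** Take a screen of size $3072\le K\le T$, with $|P|_1\le W$ and $|h_i|_1\le V$ for some $W,V\ge2$, and with all frequencies at most $\Omega_0$. Let $\Sigma$ be the set of positive frequencies of $P$. Suppose that, for each $i$, the union of $\Sigma$ and the frequencies of $h_i$ has at most $J$ elements. Put $M=\lceil(T/K)^{1-2\theta}\rceil$. Then, for $\Omega\ge2M\Omega_0$,

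$$
R_T^*(J,\Omega)\ge\frac{cT}{\sqrt J}\min\Big\{\frac1{W\log W},\ \frac1V\Big(\frac KT\Big)^{\theta}\Big\}.\tag{2}
$$

If $\alpha=2$, one may instead take for $\Sigma$ any subset of $[0,\Omega_0]$ that comes within distance $2$ of every positive frequency of $P$. In that case (2) holds with $W^2$ in place of $W\log W$.

### 4.2 A Fixed Number of Frequencies

The main construction is a screen whose size is superpolynomial in the number of bits of its frequencies.

**Proposition 4.3 (Arithmetic screen).** Fix an integer $r\ge2$. For every sufficiently large integer $s$ there are integers $B,L$ and a screen of size $K$ such that:

1. $c_r(\log s)^r/(\log\log s)^{r-1}\le\log K\le s$;
2. the positive frequencies of $P$ belong to $\{B-2,B-1,B,L,L+1\}$;
3. each $h_i$ has at most $2^{r-1}$ frequencies other than $L$, and $|h_i|_1\le C_r$;
4. $|P|_1$ and all frequencies are at most $2^{228s^2}$.

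For suitable integers $Q$ and $N$, the penalty is small only when $Bx\approx n+n^2/Q$ for a small integer $n$ and $Lx$ is nearly an integer. With $L=QB/N$, these conditions force $N\mid n^2+Qn$. We choose this congruence so that its small roots encode a matching vector family. Each $h_i$ then singles out one root.

**Theorem 4.4 (Superpolylogarithmic price).** Fix $\alpha\in(0,2]$, an integer $r\ge2$ and $\zeta>0$. Fix $J\ge2^{r-1}+5$, or $J\ge2^{r-1}+2$ if $\alpha=2$. There is $c=c(\alpha,r)>0$ such that, for all sufficiently large $T$ and all $\Omega\ge T^{1-2\theta+\zeta}$,

$$
R_T^*(J,\Omega)\ge T^{1-\theta}\exp\!\Big(c\,\frac{(\log\log T)^r}{(\log\log\log T)^{r-1}}\Big).
$$

The theorem always covers $\Omega=T$. For Gaussian components it covers $\Omega=T^\zeta$ for every $\zeta>0$. Taking $r=2$ rules out regret $T^{1-\theta}(\log T)^{O(1)}$ with seven components, or with four Gaussian components.

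### 4.3 A Growing Number of Frequencies

For $\Omega\ge1$ and $T\ge3$, write $\Lambda=J\log(\Omega T)$.

**Theorem 4.5 (Change of exponent).** Fix $\alpha\in(0,2]$.

(a) If $J,T\ge C$ and $\Omega\ge T^{9\log\log T}$, then

$$
R_T^*(J,\Omega)\ge cJ^{-7}\min\big\{e^{cJ}T^{1-\theta},\ T^{1/(1+\theta)}\big\}.
$$

(b) For all $J\ge1$, $\Omega\ge1$ and $T\ge3$, we have $R_T^*(J,\Omega)\le C\Lambda^2T^{1/(1+\theta)}$.

In particular, for $J=\lceil C\log T\rceil$ with $C$ large enough and $\Omega=T^{9\log\log T}$,

$$
R_T^*(J,\Omega)=\begin{cases}\tilde\Theta\big(T^{(2+2\alpha)/(2+3\alpha)}\big),&\alpha<2,\\ \tilde\Theta\big(T^{2/3}\big),&\alpha=2.\end{cases}
$$

### 4.4 Known Frequencies and a Single Frequency

The last theorem confirms that these losses come from not knowing the frequencies, and that one component avoids them.

**Theorem 4.6 (Polylogarithmic price).** Let $\alpha\in(0,2]$, $\Omega\ge1$ and $T\ge3$. Suppose that $\boldsymbol\omega\in[0,\Omega]^J$ is known, or that it is unknown and $J=1$. Then some policy has expected regret at most $C\Lambda^3T^{1-\theta}$ for every $f\in\mathcal B_{\boldsymbol\omega}$.

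With the known lower bound at frequency zero (Ma & Scarlett, 2026), this gives $R_T^*(1,T)=\tilde\Theta(T^{1-\theta})$.

## 5 Conclusion

The one-dimensional ALAS regret rate remains attainable when its single frequency is unknown. For mixtures with unknown frequencies, no algorithm attains it up to logarithms once there are seven components, or four Gaussian ones. Logarithmically many components, with a slightly superpolynomial frequency range, change the exponent.

These results are asymptotic and worst-case. The hard frequencies grow with the horizon, and we make no claim about regret averaged over a Gaussian process prior. The policies in the upper bounds search large finite classes and do not use marginal likelihood. For fixed $J$, the factor in Theorem 4.4 is $T^{o(1)}$. We determine neither the exact price for fixed $J$ nor the least $J$ at which it stops being polylogarithmic. For Gaussian components and $\Omega=T$, that least $J$ is two, three or four.

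## Impact Statement

This paper proves mathematical limits on sequential optimization. It uses no data and reports no experiments.

## A Appendix: Analysis and Proofs

### A.1 From Screens to Regret

For $\alpha=2$, the identity $\kappa(x-x')=e^{-x^2}e^{-x'^2}\sum_n(2xx')^n/n!$ gives

$$
\Big\|e^{-x^2}\sum_nc_nx^n\Big\|_{\mathcal H}^2=\sum_n|c_n|^2\frac{n!}{2^n}.\tag{3}
$$

**Lemma A.1 (Envelopes).**

(a) Let $\alpha<2$ and let $b$ be smooth and compactly supported. Then $\|b(M\,\cdot-x_0)\|_{\mathcal H}\le C_bM^{\alpha/2}$ for all $M\ge1$ and all $x_0$. In particular, $\|1\|_{\mathcal H}\le C$.

(b) Let $\alpha=2$, $|\nu|\le4$ and $0<\eta\le1/2$. There is $g_\nu\in\mathcal H$ with $\sup_{[0,1]}|g_\nu(x)-e(\nu x)|\le\eta$ and $\|g_\nu\|_{\mathcal H}\le C/\eta$. For $\nu=0$, the norm is at most $C\log(1/\eta)$.

*Proof.* (a) The symmetric stable density is positive and continuous, with tails of order $|\xi|^{-1-\alpha}$ (Samorodnitsky & Taqqu, 1994). Hence $\|g\|_{\mathcal H}^2\le C\int(1+|\xi|)^{1+\alpha}|\hat g(\xi)|^2d\xi$ for any extension of $g$ to $\mathbb R$. A change of variables gives the claim.

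(b) Let $c_n$ be the Taylor coefficients of $e^{z^2}e(\nu z)$, and set $g_\nu=e^{-x^2}\sum_{n\le m}c_nx^n$. Cauchy's estimate at radius $2$ gives $|c_n|\le C2^{-n}$, so $m=O(\log(1/\eta))$ achieves error $\eta$. For $n\ge1$, Cauchy's estimate at radius $\sqrt{n/2}$ gives

$$
|c_n|^2n!/2^n\le e^{n+C\sqrt n}\,n!/n^n\le e^{C'\sqrt n}.
$$

By (3), $\|g_\nu\|_{\mathcal H}\le e^{C\sqrt m}\le C'/\eta$. When $\nu=0$, the nonzero terms in (3) are $\binom{2n}n4^{-n}\le1$, so $\|g_0\|^2_{\mathcal H}\le m+1$. ∎

*Proof of Proposition 4.2.* Let $\epsilon$ be $c_0J^{-1/2}$ times the minimum in (2), for a small $c_0=c_0(\alpha)$.

**Instances.** Let $\bar P$ be the constant term of $P$. For $\alpha<2$, put $F(x)=\bar P-P(2Mx)$.

For $\alpha=2$ we have $M=1$. Assign each positive frequency $n$ of $P$ to a nearest $\sigma\in\Sigma$. In $\bar P-P(2x)$, replace $e(2nx)$ by $g_{2(n-\sigma)}(x)e(2\sigma x)$, using Lemma A.1(b) with $\eta=1/(100W)$. Call the result $F$.

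In both cases, $\tilde P=\bar P+\frac1{100}-F$ satisfies

$$
P(2Mx)\le\tilde P(x)\le P(2Mx)+\tfrac1{50}.
$$

For $\alpha<2$, fix a smooth $b:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Set $b_m(x)=b(Mx-m+1)$ for $1\le m\le M$. For $\alpha=2$, set $b_1(x)=e^{-x^2}$. In both cases $\sum_mb_m^2\le1$, and each $b_m$ is at least $\frac13$ on an interval of length $1/(2M)$. The functions $d_{m,i}(x)=b_m(x)h_i(2Mx)$ therefore satisfy

$$
\sum_{m,i}d_{m,i}^2\le2+\tilde P,\qquad \max(d_{m,i}-\tilde P)\ge\tfrac18,\qquad 0\le\min\tilde P\le\tfrac18.\tag{4}
$$

The instances are $f_0=\epsilon F$ and $f_{m,i}=\epsilon(F+d_{m,i})$. Each uses at most $J$ modulation frequencies, all in $[0,2M\Omega_0]$. By Lemma A.1, its envelope norms sum to at most $C\epsilon(W\log W+VM^{\alpha/2})$. In the variant for $\alpha=2$, replace $W\log W$ by $W^2$. Since $M^{\alpha/2}\le2(T/K)^\theta$, this sum is at most $J^{-1/2}$ for small $c_0$. All instances are thus admissible by (1). Also,

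$$
\epsilon^2T\le c_0^2K^{2\theta}T^{1-2\theta}\le c_0^2MK.\tag{5}
$$

**Change of measure.** Fix a policy whose expected regret under $f_0$ is at most $\epsilon T/32$. By (4), $\mathbb E_0\sum_t\tilde P(x_t)\le T$. Averaging the first inequality in (4) gives a pair $(m,i)$ for which $U=\sum_td_{m,i}(x_t)^2$ satisfies $\mathbb E_0U\le3T/(MK)$.

Markov's inequality yields $\mathbb P_0(U>T/256)\le768/K\le\frac14$. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_{m,i})$ equals $\epsilon^2\mathbb E_0U/2$, which is at most $\frac18$ by (5). Pinsker's inequality then gives $\mathbb P_{m,i}(U\le T/256)\ge\frac12$. On this event,

$$
\sum_t(d_{m,i}-\tilde P)(x_t)\le\sqrt{TU}\le T/16.
$$

By (4), the regret under $f_{m,i}$ on this event is at least $\epsilon T/16$. So every policy has expected regret at least $\epsilon T/32$ on some instance. ∎

### A.2 A Matching Family Defined by One Equation

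In A.2 and A.3, $s$ is sufficiently large and constants may depend on $r$. Let $S$ consist of the fractional parts of the nonempty subset sums of the reciprocals of the first $r$ primes. Then $|S|=2^r-1$ and $0\notin S$.

The next lemma is the construction of Barrington et al. and Grolmusz, with extra bits that make membership a linear condition.

**Lemma A.2.** There are a set $Z\subset\{0,1\}^s$, a real linear form $\Phi$, and real affine forms $\psi_y$ for $y\in Z$, such that:

1. $\log|Z|\ge c_r(\log s)^r/(\log\log s)^{r-1}$;
2. $\Phi=0$ on $Z$, and $\|\Phi(z)\|_{\mathbb T}\ge4^{-s-1}$ on $\{0,1\}^s\setminus Z$;
3. $\psi_y(y)=0$, and $\psi_y(z)\in S+\mathbb Z$ for all $z\in Z\setminus\{y\}$.

*Proof.* Let $n=\lfloor c(\log s/\log\log s)^r\rfloor$ for a small $c=c(r)$, and let $w=\lfloor\log_2n\rfloor$. Consider binary strings $\xi$ made of $n$ blocks of $w$ bits. Let $d(\xi,\xi')$ count the blocks in which two strings differ.

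**The matching polynomial.** Let $p_l$ be the $l$-th prime, and let $q_l$ be its least power exceeding $n^{1/r}$. Modulo $p_l$ we have $(1-X)^{-q_l}=(1-X^{q_l})^{-1}$. Comparing coefficients shows that $\binom{d+q_l-1}{q_l-1}$ is congruent to $1$ if $q_l\mid d$, and to $0$ otherwise. Define

$$
\psi(d)=\sum_{l=1}^r\frac1{p_l}\Big[1-\binom{d+q_l-1}{q_l-1}\Big].
$$

Then $\psi(0)=0$. Since $\prod_lq_l>n$, we also have $\psi(d)\in S+\mathbb Z$ for $1\le d\le n$.

The polynomial $\psi$ has degree less than $D=\lceil p_rn^{1/r}\rceil$. For fixed $\xi'$, the distance $d(\xi,\xi')$ is a sum of functions of single blocks. Thus $\psi(d(\xi,\xi'))$ is a linear combination of monomials $\xi^I=\prod_{j\in I}\xi_j$ in which $I$ meets at most $D$ blocks. There are at most $(n2^w)^D\le n^{2D}\le s/2$ such sets $I$, provided $c$ is small.

**Linear constraints.** Introduce a bit $z_I$ for each such nonempty $I$. For $|I|\ge2$, introduce another bit $z_I'$ and impose

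$$
z_{I\setminus\{j\}}+z_{\{j\}}-2z_I-z_I'=0,\qquad j=\max I.
$$

Pad to $s$ bits and constrain each padding bit to be zero. Let $Z$ be the set of binary solutions. By induction on $|I|$, solutions correspond bijectively to strings $\xi$, with $z_I=\xi^I$. Hence $|Z|=2^{nw}$, which proves item 1. If $y$ corresponds to $\xi'$, replace each monomial of $\psi(d(\xi,\xi'))$ by its bit to obtain $\psi_y$. This proves item 3.

There are at most $s$ equations. On $\{0,1\}^s$, their left sides $E_1,E_2,\dots$ are integers of modulus at most $3$. Set $\Phi=\sum_l4^{-l-1}E_l$. Its values on the cube are integer multiples of $4^{-s-1}$ of modulus at most $\frac14$. If $l$ is the last index with $E_l(z)\ne0$, then $4^{l+1}\Phi(z)\equiv E_l(z)\not\equiv0\pmod4$. This proves item 2. ∎

### A.3 The Arithmetic Screen

Put $\beta=2\cdot8^{-s}$ and $\delta=4^{-s-2}$. We first encode $Z$ in the manner of Manders & Adleman (1978).

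**Lemma A.3.** There are integers $A$ and $N$ with $8^s\le N\le2^{4s^2}$, integers $n_z$ for $z\in Z$, and integers $\lambda_y\in[1,N]$ for $y\in Z$, such that:

1. each $n_z$ solves $n(n-A)\equiv0\pmod N$ and satisfies $|n_z|\le\beta N$;
2. every solution with $|n|\le\delta N$ equals $n_z$ for some $z\in Z$;
3. $\|\lambda_yn_z/N+\psi_y(0)-\psi_y(z)\|_{\mathbb T}\le\beta$ for all $y,z\in Z$.

*Proof.* By Bertrand's postulate, choose primes $p_j\in(2^{3s+j-1},2^{3s+j}]$ for $1\le j\le s$. Let $N=\prod_jp_j$, and note that $\sum_j1/p_j\le\beta$.

Write $\Phi(z)=\sum_j\phi_jz_j$. Choose $b_j\in\{\lfloor\phi_jp_j\rfloor,\lfloor\phi_jp_j\rfloor+1\}$ not divisible by $p_j$, and put $A=\sum_jb_jN/p_j$. For every $z\in\{0,1\}^s$, let $n_z$ be the residue of $\sum_jz_jb_jN/p_j$ modulo $N$ with least absolute value.

We have $n_z\equiv z_jA\pmod{p_j}$. By the Chinese remainder theorem, the $n_z$ represent exactly the solutions of the congruence. Also $\|n_z/N-\Phi(z)\|_{\mathbb T}\le\beta$. Therefore $|n_z|\le\beta N$ for $z\in Z$, while $|n_z|\ge(4\delta-\beta)N>\delta N$ for $z\notin Z$. This proves items 1 and 2.

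Write $\psi_y(z)=\psi_y(0)+\sum_j\psi_{y,j}z_j$. Choose $\lambda_y$ with $\lambda_yb_j\equiv\lfloor\psi_{y,j}p_j\rfloor\pmod{p_j}$ for all $j$. Then $\lambda_yn_z/N\equiv\sum_jz_j\lfloor\psi_{y,j}p_j\rfloor/p_j\pmod1$, which proves item 3. ∎

*Proof of Proposition 4.3.* Let $K=|Z|\le2^s$ and $B=N^6$. Choose an integer $Q\in[B^2,B^2+N)$ with $Q\equiv-A\pmod N$, and put $L=QB/N$.

**Squaring with sinusoids.** Define

$$
G(x)=\frac Q\pi\sin(\pi Bx)+\frac{B^2}{\pi^2}\sin(\pi x)\sin(\pi(B-1)x).
$$

This is a combination of $e(\pm Bx/2)$ and $e(\pm(B/2-1)x)$. So $G^2$ has period one, with frequencies in $\{0,1,B-2,B-1,B\}$.

Suppose $|x|\le N/B$, and write $Bx=n+v$ with $n\in\mathbb Z$ and $|v|\le\frac12$. Then $|n|\le N$ and

$$
(-1)^nG(x)=\frac Q\pi\sin(\pi v)-\frac{B^2}{\pi^2}\sin(\pi x)\sin(\pi(x-v)).
$$

The first term has modulus at least $2Q|v|/\pi$. The second has modulus at most $N^2+NB|v|$. Hence

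$$
|G(x)|\le1\quad\Longrightarrow\quad|v|\le2N^2/Q.\tag{6}
$$

When $|v|\le2N^2/Q$, the first term is $Qv+O(N^6/Q^2)$. The subtracted term is $B^2x(x-v)+O(N^4/B^2)=n^2+O(N^3/B)$. Thus

$$
|v|\le2N^2/Q\quad\Longrightarrow\quad(-1)^nG(x)=Qv-n^2+O(N^{-3}).\tag{7}
$$

**Peaks and penalty.** Let

$$
H(u)=\cos(\pi u)\prod_{\sigma\in S}\frac{\sin\pi(\sigma-u)}{\sin\pi\sigma}.
$$

There are $2^r$ factors, so $H$ has period one and degree $2^{r-1}$. It equals one at zero and vanishes on $S$. Let $\bar H$ be its constant term, and let $V=\max\{2,|H|_1\}$. For $y\in Z$, define

$$
h_y(x)=H\big(\lambda_yBx/N+\psi_y(0)\big)+\bar H\,(\cos(2\pi Lx)-1).
$$

The constant term cancels. Hence $h_y$ has at most $2^{r-1}$ frequencies other than $L$, and $|h_y|_1\le V$. Define a preliminary penalty by

$$
P_0(x)=V^2K\Big[\frac{B^2}{(\delta N)^2}\sin^2(\pi x)+N^2G(x)^2+N^4\sin^2(\pi Lx)\Big].
$$

**Points of small penalty.** Suppose $P_0(x)<V^2K$. By periodicity we may take $|x|\le\frac12$. Then

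$$
|Bx|\le\delta N/2,\qquad|G(x)|\le1/N,\qquad\|Lx\|_{\mathbb T}\le N^{-2}.
$$

Write $Bx=n+v$ as above. By (6) and (7), $Qv=n^2+O(1/N)$, so

$$
NLx=Q(n+v)=Qn+n^2+O(1/N).
$$

The left side is within $1/N$ of a multiple of $N$, and $Qn+n^2$ is an integer. It follows that $N\mid Qn+n^2$, which says $n(n-A)\equiv0\pmod N$. Since $|n|\le\delta N$, Lemma A.3 gives $n=n_z$ for some $z\in Z$.

By item 3 of that lemma, the argument of $H$ in $h_y(x)$ is within $\beta+|v|$ of $\psi_y(z)$ modulo one. Also $\cos(2\pi Lx)=1+O(N^{-4})$. Lemma A.2 now gives

$$
h_y(x)=\mathbf 1\{y=z\}+O(8^{-s})\qquad\text{for all }y\in Z.\tag{8}
$$

Since $K\le2^s$, we conclude that $\sum_yh_y(x)^2\le2$. At every other point, $\sum_yh_y^2\le V^2K\le P_0$. Thus $\sum_yh_y^2\le2+P_0$ everywhere.

**The marked points.** For $z\in Z$, put $a_z=(n_z+n_z^2/Q)/B$. Then $La_z=(Qn_z+n_z^2)/N$ is an integer, and $|Ba_z|\le2\beta N$. By (7), $G(a_z)=O(N^{-3})$. Since $\beta/\delta=32\cdot2^{-s}$,

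$$
P_0(a_z)=O\big(K(\beta/\delta)^2+KN^{-4}\big)=O(2^{-s}).
$$

In particular (8) applies at $a_z$, and $h_z(a_z)\ge\frac34$.

**Moving the lowest frequency.** Let $\operatorname{Re}(c_1e(x))$ be the term of frequency one in $P_0$. Set

$$
P=P_0+\operatorname{Re}\big(c_1e(x)(e(Lx)-1)\big)+20|c_1|^2\sin^2(\pi Lx)+\tfrac1{20}.
$$

The second term has modulus at most $2|c_1||\sin\pi Lx|$, which is at most the sum of the last two terms. So $P\ge P_0$. Moreover $P(a_z)=P_0(a_z)+\frac1{20}\le\frac1{10}$. Hence $P$ and the $h_y$ form a screen, and the positive frequencies of $P$ lie in $\{B-2,B-1,B,L,L+1\}$.

Finally, $|G^2|_1\le Q^2\le4N^{24}$ gives $|P_0|_1\le N^{28}$ and $|P|_1\le N^{57}\le2^{228s^2}$. All frequencies are at most $N^{18}$. ∎

*Proof of Theorem 4.4.* Apply Proposition 4.3 with $s=\lfloor(\log T)^{1/3}\rfloor$. Then $K$, $W$ and $\Omega_0$ are all $T^{o(1)}$, and $V$ is constant. In particular $2M\Omega_0\le T^{1-2\theta+\zeta}$ for large $T$.

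Proposition 4.2 applies with $5+2^{r-1}$ components. For $\alpha=2$, take $\Sigma=\{B,L\}$, which needs only $2+2^{r-1}$ components. The second term attains the minimum in (2), since it equals $T^{-\theta+o(1)}$ while the first equals $T^{-o(1)}$. Thus $R_T^*(J,\Omega)\ge cJ^{-1/2}K^\theta T^{1-\theta}$, and the lower bound on $\log K$ completes the proof. ∎

### A.4 Exponentially Large Screens

*Proof of Theorem 4.5(a).* Let $s$ be large and put $K=\lceil e^{s/8}\rceil$. By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of $\{0,1\}^s$. Greedy selection therefore gives a set $\mathcal C$ of $K$ words with pairwise distances at least $s/4$.

Choose distinct primes $p_1,\dots,p_s\in(4s,25s^2]$. Put $N=\prod_jp_j$, $N_j=N/p_j$ and

$$
\beta_j=\lceil p_j/(4s)\rceil/p_j\in\big[\tfrac1{4s},\tfrac1{2s}\big].
$$

For $y\in\mathcal C$, define

$$
P(x)=K(32s)^4\sum_{j=1}^s\sin^2(\pi N_jx)\sin^2\big(\pi(N_jx-\beta_j)\big),
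$$

$$
h_y(x)=\cos^{120s}\Big(\pi\sum_{j=1}^s(-1)^{y_j}(N_jx-y_j\beta_j)\Big).
$$

The Chinese remainder theorem gives $a_y\in N^{-1}\mathbb Z$ with $N_ja_y\equiv y_j\beta_j\pmod1$ for all $j$. At this point $P=0$ and $h_y=1$.

If $P(x)\ge K$, then $\sum_yh_y(x)^2\le P(x)$. Suppose instead that $P(x)<K$. For each $j$, one of the two sines has modulus below $1/(32s)$. So there is $z\in\{0,1\}^s$ with $\|N_jx-z_j\beta_j\|_{\mathbb T}\le1/(64s)$ for all $j$.

Modulo one, the sum inside $h_y$ is then within $\frac1{64}$ of $\sum_{j:z_j\ne y_j}\beta_j$. All but at most one $y\in\mathcal C$ are at distance at least $s/8$ from $z$. For these words the last sum lies in $[\frac1{32},\frac12]$, so

$$
h_y(x)^2\le\cos^{240s}(\pi/64)\le e^{-s/4}\le1/K.
$$

Hence $\sum_yh_y(x)^2\le2$, and we have a screen.

The polynomials $P$ and $h_y$ together use at most $63s$ frequencies, each at most $60s^2N\le s^{3s}$. We may take $V=2$ and $W=Ks(32s)^4$, so $W\log W\le CKs^6$. Now choose

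$$
s=\Big\lfloor\min\Big\{\frac J{63},\ \frac{8\theta}{1+\theta}\log T\Big\}\Big\rfloor.
$$

Then $s\le\frac83\log T$, so $2Ms^{3s}\le T^{9\log\log T}$ for large $T$. Also $K\le2T^{\theta/(1+\theta)}$, so $1/K\ge\frac14(K/T)^\theta$. Proposition 4.2 gives $R_T^*(J,\Omega)\ge cJ^{-7}K^\theta T^{1-\theta}$. The claim follows from $K\ge c\min\{e^{J/504},T^{\theta/(1+\theta)}\}$ and the identity $1-\theta+\frac{\theta^2}{1+\theta}=\frac1{1+\theta}$. ∎

### A.5 Upper Bounds

We use least squares and phased elimination with optimal designs (see Lattimore & Szepesvári, 2020, Chapters 21–22). Since $R_T\le2T$, we may assume that $T\ge C\Lambda^2$ for a large $C$.

**Local approximation.** Given $n_0\in[1,T]$, divide $[0,1]$ into $M=\lceil n_0^{1-2\theta}\rceil$ equal cells and rescale each to $[0,1]$. Let $D=0$ for $\alpha<2$, and $D=\lceil\log_2T\rceil$ for $\alpha=2$. Let $\mathcal P$ consist of the functions

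$$
\sum_{j\le J}\operatorname{Re}\big(q_j(x)e(\omega_jx)\big),\qquad\omega_j\in[0,\Omega],
$$

where the $q_j$ are complex polynomials of degree at most $D$ whose coefficients have total modulus at most $2e^8$.

On each cell, $f$ is within $Cn_0^{-\theta}$ of a member of $\mathcal P$. For $\alpha<2$, freeze the envelopes and use $|g(x)-g(x')|\le\sqrt2|x-x'|^{\alpha/2}\|g\|_{\mathcal H}$. For $\alpha=2$, equation (3) and Cauchy–Schwarz give $|g(z)|\le e^8\|g\|_{\mathcal H}$ on $|z|=2$. The $n$-th Taylor coefficient of $g$ is then at most $e^82^{-n}\|g\|_{\mathcal H}$, and we truncate at degree $D$.

Discretizing the coefficients and frequencies gives a $1/T$-net $\mathcal N\subset\mathcal P$ in supremum norm, with $\log|\mathcal N|\le C\Lambda^2$. So each cell has some $p^*\in\mathcal N$ with

$$
\|f-p^*\|_\infty\le\eta:=Cn_0^{-\theta}.
$$

**Designs.** Let $\mathcal V\subset\mathcal N$. Call a probability measure $\mu$ on $A\subset[0,1]$ a *$\rho$-design for $(A,\mathcal V)$* if

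$$
\sup_A|p-\tilde p|\le\sqrt\rho\,\|p-\tilde p\|_{L^2(\mu)}+1/T\qquad\text{for all }p,\tilde p\in\mathcal V.
$$

Fix $\rho=C\Lambda^2$ with $C$ large. We use two sources of designs.

**(D1)** The uniform measure is a $\rho$-design for $([0,1],\mathcal N)$. Erdélyi (2017, Theorem 2.3) proves $\sup_{[0,1]}|h|\le\frac{\pi n}2\|h\|_{L^2[0,1]}$ whenever $h=\sum_{j\le n}c_je^{i\lambda_jx}$ with real $\lambda_j$. Since $x=\lim_{u\to0}(e^{iux}-1)/(iu)$ uniformly on $[0,1]$, the inequality extends to $p-\tilde p$ with $n=4J(D+1)$.

**(D2)** Suppose $\mathcal V$ lies uniformly within $T^{-2}$ of a linear space of dimension at most $\rho$. Then every finite $A$ has a $\rho$-design. Indeed, Kiefer & Wolfowitz (1960) give a measure $\mu$ on $A$ with $\sup_A|h|\le\sqrt\rho\|h\|_{L^2(\mu)}$ throughout that space. The approximation adds at most $2(1+\sqrt\rho)T^{-2}\le1/T$.

**Lemma A.4 (Estimation).** Suppose $p^*\in\mathcal V$, $\mu$ is a $\rho$-design for $(A,\mathcal V)$, and $\Delta\ge\Delta_*:=8\sqrt\rho\,\eta$. Least squares over $\mathcal V$, using $n=\lceil C\rho\Lambda^2/\Delta^2\rceil$ independent queries from $\mu$, returns $\hat p$ with $\sup_A|\hat p-p^*|\le\Delta$, with probability at least $1-T^{-3}$.

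*Proof.* The excess squared loss of $p$ on one observation is $Y_p=(p-f)^2(x)-2\varepsilon(p-f)(x)$. Its mean is $m_p=\|p-f\|^2_{L^2(\mu)}$. Since $|p-f|\le C$, we have $\mathbb E|Y_p|^j\le j!\,C^jm_p$ for $j\ge2$.

By Bernstein's inequality and a union bound, with the stated probability every empirical mean is within $m_p/2+C\Lambda^2/n$ of $m_p$. Comparing $\hat p$ with $p^*$ gives $m_{\hat p}\le3\eta^2+C\Lambda^2/n$. Hence $\|\hat p-p^*\|_{L^2(\mu)}\le3\eta+C\Lambda/\sqrt n$. The design inequality and $1/T\le\eta$ finish the proof. ∎

The policies below stop at time $T$ and call this estimator at most $T$ times. Estimation failures therefore contribute $O(1)$ to expected regret, and we argue on the event that none occurs.

*Proof of Theorem 4.5(b).* Take $n_0=T^{1/(1+\theta)}$. Estimate every cell to accuracy $\Delta_*$ using (D1), and then repeatedly query a maximizer of the estimate. Exploration uses at most $CM\Lambda^2n_0^{2\theta}\le C\Lambda^2n_0$ queries. The remaining regret is at most $4T\Delta_*\le C\Lambda Tn_0^{-\theta}=C\Lambda n_0$. ∎

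For a single component, we also use the fact that detecting a signal locates its frequency.

**Lemma A.5 (Frequency separation).** Let $p=\operatorname{Re}(q(x)e(\omega x))$ and $\tilde p=\operatorname{Re}(\tilde q(x)e(\tilde\omega x))$, where $q,\tilde q$ have degree at most $D$. Suppose that $\omega$, $\tilde\omega$ and $|\omega-\tilde\omega|$ are all at least $L_0=160(D+1)^2$. Then $\|p-\tilde p\|_\infty\ge\frac14\max\{\|p\|_\infty,\|\tilde p\|_\infty\}$ on $[0,1]$.

*Proof.* By symmetry, assume $a:=\|q\|_\infty=|q(x_0)|\ge\|\tilde q\|_\infty$. Markov's polynomial inequality bounds both derivatives by $2D^2a$. Take an interval $I\subset[0,1]$ of length $4/L_0$ containing $x_0$. Freezing both polynomials at $x_0$ changes $p-\tilde p$ by at most $a/10$ on $I$.

Average the frozen difference against $e(-\omega x)$ over $I$. One term has modulus $a/2$. The other three oscillate with frequencies of modulus $2\omega$, $|\omega-\tilde\omega|$ and $\omega+\tilde\omega$, so each average has modulus at most $a/(8\pi)$. Thus $\|p-\tilde p\|_\infty\ge a(\frac12-\frac1{10}-\frac3{8\pi})\ge a/4$. ∎

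*Proof of Theorem 4.6.* Take $n_0=T$. In each cell, choose a finite grid such that every member of $\mathcal N$ varies by at most $\eta$ between neighboring points. Call $\max f-f(x)$ the *gap* of $x$. The best grid point has gap at most $3\eta$. Initially all grid points are active.

Run phases $\ell=1,2,\dots$ while $\Delta_\ell=2^{-\ell}\ge\Delta_*$. In phase $\ell$, apply Lemma A.4 with accuracy $\Delta_\ell$ in every cell that has an active point, using the designs specified below. Keep the active points whose estimates are within $4\Delta_\ell$ of the largest estimate at an active point. After the last phase, repeatedly query any active point.

The estimates are within $2\Delta_\ell$ of $f$ at active points. So the best grid point always survives, and all survivors of phase $\ell$ have gap at most $11\Delta_\ell$. We show below that every query in phase $\ell$ has gap $O(\Delta_\ell)$. The regret is then at most

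$$
C\sum_\ell\frac{M\rho\Lambda^2}{\Delta_\ell}+CT\Delta_*\le C\Lambda^3T^{1-\theta}.
$$

**Known frequencies.** Build $\mathcal N$ from the functions with the known, rescaled frequencies. These lie in a space of dimension at most $2J(D+1)\le\rho$. By (D2), all queries can be made at active points.

**One unknown frequency.** Every cell starts *unresolved*. In an unresolved cell, use (D1), which gives an estimate $\hat p$ on the whole cell.

If $\|\hat p\|_\infty\le9\Delta_\ell$, the cell stays unresolved, and $|f|\le11\Delta_\ell$ throughout it. If the cell still has an active point, all its points have gap at most $33\Delta_\ell$. Uniform sampling in the next phase therefore meets the requirement.

If $\|\hat p\|_\infty>9\Delta_\ell$, declare the cell resolved and fix

$$
\mathcal V=\{p\in\mathcal N:\|p-\hat p\|_\infty\le\Delta_\ell\}.
$$

This set contains $p^*$. Its members have norm greater than $8\Delta_\ell$ and pairwise distance at most $2\Delta_\ell$. By Lemma A.5, their frequencies lie in $[0,L_0]\cup[\omega_0-L_0,\omega_0+L_0]$ for some $\omega_0$.

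Expand $e(\nu x)$, for $|\nu|\le L_0$, to Taylor degree $O(L_0+\log T)$. This places $\mathcal V$ within $T^{-2}$ of the span of

$$
x^j,\quad x^j\cos(2\pi\omega_0x),\quad x^j\sin(2\pi\omega_0x),\qquad 0\le j\le C(L_0+\log T).
$$

The span has dimension $O(\log^2T)$, which is at most $\rho$. By (D2), all later queries in this cell can be made at active points. ∎
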